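# A CENTERPOINT EXTRAGRADIENT METHOD FOR QUASI-EQUILIBRIUM AND ZERO POINT PROBLEMS IN HADAMARD SPACES, WITH A GEOMETRIC RATE UNDER POLYNOMIAL COVERING BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a quasi-equilibrium problem that is also a common zero of finitely many monotone operators in an Hadamard space. Zamani Eskandani, Lotfikar and Kim stated a △-convergence theorem for this problem, without a rate, for a pseudo-monotone Lipschitz-type bifunction and quasi-nonexpansive constraints. Under their hypotheses, with everywhere defined resolvents, we give a method that converges strongly. Our main result concerns feasible sets whose balls have polynomial covering numbers. This holds in every locally compact Hadamard space with extendable geodesics and in every complete locally finite CAT(0) Euclidean complex. For such sets, a residual ε is reached with O(log(1/ε)) evaluations of the resolvents, projections and proximal subproblems, whereas the usual Fejér estimate gives O(ε⁻²). No strong monotonicity or error bound is needed for this rate, and pseudo-monotonicity may be replaced by the existence of a common Minty solution. The main tool is a centerpoint theorem for the possibly nonconvex half-spaces of a finite-dimensional Hadamard space. The logarithmic order is optimal for deterministic methods. Our bounds count evaluations, not the work of choosing the evaluation points.

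*2020 Mathematics Subject Classification:* 47H09, 47J25, 90C33, 90C60, 52A35.

*Keywords:* Quasi-equilibrium problem, Hadamard space, monotone operator, centerpoint, oracle complexity.

## 1. INTRODUCTION

Let $(X,d)$ be a uniquely geodesic metric space. We write $[x,y]$ for the segment from $x$ to $y$, and $tx\oplus(1-t)y$ for its point at distance $(1-t)d(x,y)$ from $x$. A set is convex if it contains the segment between any two of its points. We call $X$ an *Hadamard space* if it is complete and

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y) \tag{1.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. From now on $X$ is such a space. The quasi-linearization of Berg and Nikolaev [2] satisfies

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle:=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big)\le d(a,b)\,d(c,e). \tag{1.2}$$

The metric projection $P_E$ onto a nonempty closed convex set $E$ is nonexpansive, and

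$$d^2(x,P_Ex)+d^2(P_Ex,z)\le d^2(x,z),\qquad z\in E. \tag{1.3}$$

A bounded sequence $\{x_k\}$ *△-converges* to $p$ if, along each subsequence, $p$ is the minimizer of $w\mapsto\limsup d(x_k,w)$. We use the following standard facts [1].

**Lemma 1.1.**

(i) *A bounded sequence in a closed convex set has a subsequence that △-converges to a point of that set.*

(ii) *If $\{x_k\}$ △-converges to $p$, then $\limsup d^2(x_k,p)+d^2(p,w)\le\limsup d^2(x_k,w)$ for all $w\in X$.*

(iii) *If $\{x_k\}$ △-converges to $p$, $T:X\to X$ is nonexpansive and $d(x_k,Tx_k)\to0$, then $Tp=p$.*

Let $C\subset X$ be nonempty, closed and convex, let $f:C\times C\to\mathbb R$, and let $K:C\to2^C$. The *quasi-equilibrium problem* asks for $x\in K(x)$ such that $f(x,y)\ge0$ for all $y\in K(x)$. Its solution set is denoted by $S(f,K)$. Given maps $K_1,\dots,K_M$ and monotone operators $A_1,\dots,A_N$, we look for a point of

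$$\Omega=\bigcap_{i=1}^NA_i^{-1}(0)\cap S\Big(f,\bigcap_{j=1}^MK_j\Big).$$

Extragradient methods for equilibrium problems in Hadamard spaces were studied in [13, 15]. Zamani Eskandani, Lotfikar and Kim [26] combined such a method with resolvents and projections. Their Theorem 3.5 asserts △-convergence to a point of $\Omega$, and their Theorem 3.7 asserts strong convergence when $f$ is strongly pseudo-monotone. Halpern regularization, the usual route to strong convergence, is treated in [19].

Summing the Fejér inequality behind these methods gives a residual $\varepsilon$ after $O(\varepsilon^{-2})$ steps. The same order is known for the last iterate of monotone problems on Riemannian manifolds [11]. Rates for the distance to a solution are available under stronger conditions, such as strong pseudo-monotonicity [23] or strong quasiconvexity [6].

In $\mathbb R^n$, cutting methods going back to Levin [18] need only $O(\log(1/\varepsilon))$ evaluations; see [24] for fixed points. Rusciano [22] obtained this order for convex minimization on Hadamard manifolds, using tangent half-spaces and Riemannian volume. A general Hadamard space has neither. Moreover, its metric half-spaces $\{s:d(u,s)<d(x,s)\}$ need not be convex, so a Helly theorem for convex sets [14] does not apply to them directly.

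We obtain the logarithmic order in spite of these obstacles. The hypotheses are listed in Section 2, and the results are as follows.

1. In a convex set of covering dimension $n$, every finite set $S$ has a point $x$ such that each of the above half-spaces contains at most $n|S|/(n+1)$ points of $S$ (Proposition 3.3).
2. Under the hypotheses of [26], our method converges strongly in every Hadamard space. On a compact $n$-dimensional ball containing a solution, it finds an $\varepsilon$-residual point in at most $1+(n+1)\ln\mathcal N$ rounds of evaluations. Here $\mathcal N$ is the covering number of the ball at a scale proportional to $\varepsilon$ (Theorem 3.6).
3. Under polynomial covering bounds, the residual decays geometrically (Theorem 3.7). If $f$ is also pseudo-monotone and a Hölder error bound holds, with any exponent, then so does the distance to the limit (Corollary 3.8).
4. For deterministic methods, the logarithmic order cannot be improved in any nontrivial feasible set. On suitable complexes, the bound in item 2 is optimal up to a factor of order $\ln(n+1)$ (Example 5.2).

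The main contribution is the evaluation bound. To our knowledge, no logarithmic bound was known for this problem outside linear spaces without strong monotonicity or a similar regularity condition.

Proposition 3.3 extends the Euclidean theorems of Rado [21] and Greenberg [9]. Its proof uses barycentric simplices, as in Kleiner [17]. The idea of obtaining centerpoints for nonconvex half-spaces from Brouwer's theorem, and using them to find fixed points, is due to Chen, Li and Yannakakis [4] for $\ell_\infty$ and to Haslebacher, Lill, Schnider and Weber [10] for $\ell_p$. As in those works, finding a centerpoint may be expensive. In particular, we do not address the question in [5] about polynomial arithmetic cost.

## 2. PRELIMINARIES

The dual space $X^*$ of Kakavandi and Amini [12] consists of classes $[t\overrightarrow{ab}]$, which act by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. An operator $A:X\rightrightarrows X^*$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its resolvent is

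$$J^A_\gamma x=\{z:[\gamma^{-1}\overrightarrow{zx}]\in Az\},\qquad\gamma>0.$$

The *range condition* says that these sets are nonempty for all $x$ and $\gamma$. It is used implicitly in the algorithm of [26].

**Lemma 2.1.** ([16]) *If $A$ is monotone and satisfies the range condition, then $J^A_\gamma$ is single-valued and nonexpansive, and its fixed point set is $A^{-1}(0)$. Moreover,*

$$d^2(J_\gamma^Ax,z)\le d^2(x,z)-d^2(x,J^A_\gamma x),\qquad z\in A^{-1}(0).$$

**Lemma 2.2.** ([1]) *Let $g:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, let $x\in C$, and let $\lambda>0$. Then $g+\frac1{2\lambda}d^2(x,\cdot)$ has a unique minimizer $v\in C$, and*

$$2\lambda\big(g(v)-g(w)\big)\le d^2(x,w)-d^2(x,v)-d^2(v,w),\qquad w\in C.$$

**Lemma 2.3.** ([25]) *Let $S\subset X$ be finite. For each probability vector $\mu$ on $S$, the function $\sum_s\mu_sd^2(\cdot,s)$ has a unique minimizer $b(\mu)$ in $X$. This point lies in the closed convex hull of $S$ and depends continuously on $\mu$.*

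For a compact metric space $Y$, we write $\dim Y\le n$ if every finite open cover $\{U_a\}$ admits an open cover $\{V_a\}$ such that $V_a\subset U_a$ and no point lies in more than $n+1$ of the $V_a$. This is the covering dimension [7]. It does not increase on passing to closed subsets. By Szpilrajn's theorem, it is at most the Hausdorff dimension.

Fix $z_0\in C$ and put $C_R=\{x\in C:d(z_0,x)\le R\}$. Let $\mathcal N(R,\delta)$ be the least size of a $\delta$-net of $C_R$, that is, a subset of $C_R$ that comes within distance $\delta$ of every point of $C_R$. Projection onto $C_R$ turns a net of a larger set into a net of $C_R$. In particular, $\mathcal N$ is nondecreasing in $R$.

**Definition 2.4.** The set $C$ has *property (P)* if, for every $R>0$, there are $L,s\ge1$ such that

$$\mathcal N(R,\delta)\le(L/\delta)^s,\qquad0<\delta\le1.$$

In this case $C_R$ is compact and $\dim C_R\le s$.

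**Lemma 2.5.** *Every nonempty closed convex $C\subset X$ has property (P) in each of the following cases:*

(i) *$X$ is a finite-dimensional Hadamard manifold or a locally finite complex of Euclidean polytopes;*

(ii) *$X$ is locally compact and every nonconstant geodesic extends to a ray.*

*In case (i), $s$ can be taken to be $\max\{1,\dim C_{R}^{X}\}$, where $\dim C_R^X$ denotes the dimension of the manifold, or the largest dimension of a cell meeting $C_R$.*

*Proof.* In both cases closed balls are compact, by the Hopf–Rinow theorem. In (i), a ball is covered by finitely many Lipschitz images of bounded Euclidean sets of at most the stated dimension. This gives (P).

For (ii) we use the doubling argument of Lytchak and Nagano [20]. Cover the closed ball $B(z_0,R+1)$ by $Q\ge2$ sets of diameter at most $1/2$. For $x\in B(z_0,R)$ and $0<t\le1$, the map $w\mapsto tw\oplus(1-t)x$ is $t$-Lipschitz. Since geodesics extend, it maps $B(x,1)$ onto $B(x,t)$. Hence every subset of $B(z_0,R)$ of diameter at most $t$ is covered by $Q$ sets of diameter at most $t/2$. By induction, $B(z_0,R)$ is covered by $Q^k$ sets of diameter at most $2^{-k}$. Thus $\mathcal N(R,\delta)\le(2/\delta)^{\log_2Q}$. □

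Case (i) includes the spaces of phylogenetic trees, locally finite CAT(0) cube complexes and locally finite Euclidean buildings.

Let each $K_j:C\to2^C$ have nonempty closed convex values, and put $T_jx=P_{K_j(x)}x$. The conditions of [26] are listed below, with the last one split in two.

- **B1:** $f(x,x)=0$ for all $x$.
- **B2:** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **B3:** Each $f(\cdot,y)$ is △-upper semicontinuous.
- **B4:** There are $c_1,c_2>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$ for all $x,y,z$.
- **B5:** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B6a:** Each $T_j$ is quasi-nonexpansive: its fixed point set $F(T_j)$ is nonempty, and $d(T_jx,z)\le d(x,z)$ for $z\in F(T_j)$.
- **B6b:** If $\{x_k\}$ △-converges to $p$ and $d(x_k,T_jx_k)\to0$, then $p\in K_j(p)$.

Put $Z=\bigcap_jF(T_j)\cap\bigcap_iA_i^{-1}(0)$, and define

$$S^*=\{x\in Z:f(x,y)\ge0\ \ \forall y\in C\},\qquad D=\{z\in Z:f(y,z)\le0\ \ \forall y\in C\}.$$

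Then $S^*\subset\Omega$. The points of $D$ are the *common Minty solutions*. Our standing hypothesis is:

**(H)** B1, B2, B4 and B6a hold, each $A_i$ is monotone and satisfies the range condition, and $D\ne\emptyset$.

In [26] it is assumed that $S^*\ne\emptyset$. Since B5 gives $S^*\subset D$, the hypotheses of [26] imply (H). Fixed point sets of quasi-nonexpansive maps are closed and convex, so $D$ is closed and convex. We write

$$z^*=P_Dz_0,\qquad r=d(z_0,z^*).$$

## 3. STRONG CONVERGENCE AND GEOMETRIC RATE

Assume (H). Fix $\gamma>0$ and $0<\lambda<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and put

$$\kappa=\min\{\tfrac14,\ 1-2\lambda c_1,\ 1-2\lambda c_2\}.$$

A *sweep* at $x\in C$ is the computation of the points $J^{A_i}_\gamma x$, the points $T_jx$, and

$$y=\operatorname*{argmin}_{w\in C}\Big\{f(x,w)+\frac{d^2(x,w)}{2\lambda}\Big\},\qquad v=\operatorname*{argmin}_{w\in C}\Big\{f(y,w)+\frac{d^2(x,w)}{2\lambda}\Big\}.$$

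It uses the same number of evaluations as one iteration of [26]. The *residual* at $x$ is

$$\rho(x)=\max\Big\{\max_id(x,J^{A_i}_\gamma x),\ \max_jd(x,T_jx),\ d(x,y),\ d(y,v)\Big\}.$$

Choose a term attaining this maximum. Define $u(x)=J_\gamma^{A_i}x$ if it is the $i$-th resolvent term, $u(x)=\frac12x\oplus\frac12T_jx$ if it is the $j$-th projection term, and $u(x)=v$ otherwise.

The method has two rules for choosing the point of the next sweep. Rule (a) is always available. Rule (b) is available when $C_R$ is compact and finite-dimensional.

**Algorithm 3.1.** *Initialization:* Choose $R_0>0$ and tolerances $1\ge\varepsilon_k\downarrow0$. Set $R=R_0$ and $k=0$.

**Step 1:** Start a new *search*, with no recorded points. Put

$$\varepsilon=\varepsilon_k,\qquad\delta=\kappa\varepsilon/8,\qquad\tau=\kappa\varepsilon^2/2.$$

Under rule (a), let $S=C_R$. Under rule (b), let $S$ be a $\delta$-net of $C_R$ with $\mathcal N(R,\delta)$ points.

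**Step 2:** Choose $x\in C_R$ as follows.

- (a) $x$ is the circumcenter of $S$.
- (b) With $n=\dim C_R$, the point $x$ satisfies

$$\big|\{s\in S:d^2(u,s)\le d^2(x,s)-\tau\}\big|\le\frac n{n+1}|S|\qquad\text{for all }u\in X. \tag{3.1}$$

**Step 3:** Perform a sweep at $x$. If $\rho(x)>\varepsilon$, put $u=u(x)$. Otherwise record $x$, and let $u$ be the point of $[x,z_0]$ at distance $\min\{\varepsilon,d(x,z_0)\}$ from $x$.

**Step 4:** Replace $S$ by $\{s\in S:d^2(u,s)\le d^2(x,s)-\tau\}$. If $S\neq\emptyset$, go to Step 2.

**Step 5:** If some point has been recorded, output a recorded point $p_k$ nearest to $z_0$ and increase $k$ by one. Otherwise double $R$. Go to Step 1.

**Remark 3.2.** Each $K_j$ is evaluated at the point being projected. In [26], all the sets are frozen at one point $t$, and $P_{K_M(t)}\circ\cdots\circ P_{K_1(t)}(t)$ is used. This can fail when $M\ge2$. Take $X=C=\mathbb R$, $f=0$, $A_1\equiv\{0\}$, $K_1(x)=\{0\}$ and $K_2(x)=\{x\}$. Then B1–B6 hold and $S^*=\Omega=\{0\}$, but that iteration is constant from every starting point. Thus Theorem 3.5 of [26] needs a correction for $M\ge2$.

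The circumcenter in rule (a) exists, and it lies in $C_R$ by (1.3). The next result shows that rule (b) can also be carried out.

**Proposition 3.3.** *Let $E_0\subset X$ be closed and convex, and suppose that all its compact subsets have dimension at most $n$. For every finite nonempty $S\subset E_0$, there is $x\in E_0$ such that*

$$\big|\{s\in S:d(u,s)<d(x,s)\}\big|\le\frac n{n+1}|S|\qquad\text{for all }u\in X.$$

*Proof.* Let $\Sigma$ be the simplex of probability vectors on $S$. By Lemma 2.3, $Y=b(\Sigma)$ is a compact subset of $E_0$. Put

$$\mathcal E=\Big\{E\subset S:|E|>\frac n{n+1}|S|\Big\}.$$

Each member of $\mathcal E$ omits fewer than $|S|/(n+1)$ points. Hence any $n+1$ or fewer members have a common point. For $E\in\mathcal E$, define

$$U_E=\{x\in Y:\text{there is }u\in X\text{ with }d(u,s)<d(x,s)\text{ for all }s\in E\}.$$

These sets are open in $Y$.

Suppose that the assertion is false. Then the sets $U_E$ cover $Y$. Choose an open cover $\{V_E\}$ with $V_E\subset U_E$ such that no point lies in more than $n+1$ members. Choose continuous functions $\varphi_E:Y\to[0,1]$ that are positive exactly on $V_E$.

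For each nonempty subfamily $\sigma\subset\mathcal E$ with $|\sigma|\le n+1$, fix $s_\sigma\in\bigcap_{E\in\sigma}E$ and put

$$a_\sigma(x)=\max\Big\{0,\ \min_{E\in\sigma}\varphi_E(x)-\max_{E\notin\sigma}\varphi_E(x)\Big\},$$

where a maximum over the empty family is $0$. Let $\sigma(x)$ consist of the sets $E$ at which $\varphi_E(x)$ is largest. This largest value is positive, so $|\sigma(x)|\le n+1$ and $a_{\sigma(x)}(x)>0$. Therefore

$$g(x)=\frac{\sum_\sigma a_\sigma(x)\,e_{s_\sigma}}{\sum_\sigma a_\sigma(x)}$$

defines a continuous map $g:Y\to\Sigma$, where $e_s$ is the unit mass at $s$.

If $a_\sigma(x)>0$, then each member of $\sigma$ has a larger value of $\varphi$ at $x$ than each nonmember. Hence $\sigma\supset\sigma(x)$. It follows that $g(x)$ is supported in $E$ for every $E\in\sigma(x)$.

By Brouwer's theorem, there is $\mu\in\Sigma$ with $g(b(\mu))=\mu$. Put $x=b(\mu)$ and take $E\in\sigma(x)$. Then $\mu$ is supported in $E$, and $x\in V_E\subset U_E$. So there is $u\in X$ with

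$$\sum_s\mu_sd^2(u,s)<\sum_s\mu_sd^2(x,s).$$

This contradicts the definition of $b(\mu)$. □

The vertices of a Euclidean $n$-simplex show that the constant $n/(n+1)$ cannot be lowered.

**Remark 3.4.** A point satisfying (3.1) can be found by a finite search that uses only distances and does not require knowledge of $n$. Let $W$ be a finite $\tau/(16R)$-net of $C_R$. Choose $x\in W$ to minimize

$$\max_{u'\in W}\big|\{s\in S:d^2(u',s)\le d^2(x,s)-\tau/2\}\big|. \tag{3.2}$$

Replacing a point of $C_R$ by a nearest point of $W$ changes its squared distance to each $s\in S$ by at most $\tau/4$. Applying this to the point given by Proposition 3.3 shows that the minimum of (3.2) is at most $n|S|/(n+1)$.

Now let $u\in X$, and let $u'\in W$ be nearest to $P_{C_R}u$. By (1.3), $d^2(u',s)\le d^2(u,s)+\tau/4$ for all $s\in S$. Hence every $s$ counted in (3.1) for $u$ is counted in (3.2) for $u'$, and (3.1) follows. This search takes $O(|W|^2|S|)$ comparisons and no sweeps.

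We next record what one sweep provides. Inequality (3.3) is the standard extragradient estimate; compare [26, Proposition 3.3].

**Proposition 3.5.** *For a sweep at $x\in C$ and every $w\in C$,*

$$d^2(v,w)\le d^2(x,w)+2\lambda f(y,w)-\kappa\big(d^2(x,y)+d^2(y,v)\big). \tag{3.3}$$

*Moreover,*

$$d(x,u(x))\le2\rho(x),\qquad d^2(u(x),z)\le d^2(x,z)-\kappa\rho(x)^2\quad(z\in D). \tag{3.4}$$

*The zeros of $\rho$ are exactly the points of $S^*$, and $D\subset S^*$. In particular, $D=S^*$ under B5.*

*Proof.* Lemma 2.2, applied to the two subproblems, gives

$$2\lambda\big(f(x,y)-f(x,v)\big)\le d^2(x,v)-d^2(x,y)-d^2(y,v),$$

$$2\lambda\big(f(y,v)-f(y,w)\big)\le d^2(x,w)-d^2(x,v)-d^2(v,w).$$

Add these inequalities. By B4,

$$f(x,y)+f(y,v)-f(x,v)\ge-c_1d^2(x,y)-c_2d^2(y,v),$$

and (3.3) follows.

The first part of (3.4) is immediate from the definition of $u(x)$. For the second part there are three cases.

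- If $u(x)$ is a resolvent value, use Lemma 2.1.
- If $u(x)$ is a midpoint, then (1.1) and B6a give $d^2(u(x),z)\le d^2(x,z)-\rho(x)^2/4$.
- If $u(x)=v$, use (3.3) with $w=z$, together with $f(y,z)\le0$.

If $\rho(x)=0$, then $x\in Z$ and $y=v=x$, so (3.3) gives $x\in S^*$. Conversely, if $x\in S^*$, then B1 gives $y=v=x$, and so $\rho(x)=0$. Finally, (3.4) with $x=z\in D$ gives $\rho(z)=0$. □

We can now prove the convergence theorem. Put $R_*=\max\{R_0,2r\}$.

**Theorem 3.6.** *Assume (H). Algorithm 3.1 has the following properties.*

(i) *A search with radius $R$ and tolerance $\varepsilon$ uses at most*

$$1+\frac{2R^2}{\kappa\varepsilon^2}\quad\text{sweeps under rule (a)},$$

$$1+(n+1)\ln\mathcal N\Big(R,\frac{\kappa\varepsilon}8\Big)\quad\text{sweeps under rule (b), where }n=\dim C_R.$$

(ii) *Every search with $R\ge r$ produces an output. The radius never exceeds $R_*$, and it is doubled at most $\log_2(R_*/R_0)$ times. All the points $p_k$ are produced, and*

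$$\rho(p_k)\le\varepsilon_k,\qquad d(z_0,p_k)\le r+\varepsilon_k. \tag{3.5}$$

(iii) *If B3 and B6b hold, then every △-cluster point of $\{p_k\}$ lies in $S^*\subset\Omega$. If B5 holds as well, then $\{p_k\}$ converges strongly to $P_{S^*}z_0$.*

*Proof.* (i) Under rule (a), the initial circumradius is at most $R$. If $S$ has circumradius $R'$, then the set left by Step 4 satisfies $d^2(u,s)\le R'^2-\tau$ for all its points $s$. So each sweep either empties $S$ or lowers its squared circumradius by at least $\tau$. This gives the first bound.

Under rule (b), each sweep multiplies $|S|$ by at most $n/(n+1)\le e^{-1/(n+1)}$. If an $m$-th sweep takes place, then

$$1\le e^{-(m-1)/(n+1)}\mathcal N(R,\delta).$$

This gives the second bound.

(ii) Consider a search with $R\ge r$. Then $z^*\in C_R$, so the initial set $S$ contains a point $s^*$ with $d(s^*,z^*)\le\delta$. Suppose that no recorded point $x$ satisfies $d(z_0,x)\le r+\varepsilon$.

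We claim that at every sweep, with $\eta=\max\{\rho(x),\varepsilon\}$,

$$d(x,u)\le2\eta,\qquad d^2(u,z^*)\le d^2(x,z^*)-\kappa\eta^2. \tag{3.6}$$

If $\rho(x)>\varepsilon$, this is (3.4). Otherwise $x$ is recorded, so $d(z_0,x)>r+\varepsilon$. Then $d(x,u)=\varepsilon$, and $u$ is the projection of $x$ onto the closed ball with center $z_0$ and radius $d(z_0,x)-\varepsilon$. This ball contains $z^*$, so (3.6) follows from (1.3).

By (1.2) and (3.6),

$$\begin{aligned}
d^2(u,s^*)-d^2(x,s^*)&=d^2(u,z^*)-d^2(x,z^*)+2\langle\overrightarrow{ux},\overrightarrow{z^*s^*}\rangle\\
&\le-\kappa\eta^2+4\eta\delta\le-\tfrac12\kappa\eta^2\le-\tau.
\end{aligned}$$

Thus $s^*$ is never removed, which contradicts (i). Hence the search produces an output satisfying (3.5).

If a search with $R<r$ produces an output, then that output lies in $C_R$, so (3.5) holds again. Since the radius is doubled only when $R<r$, the remaining assertions follow.

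(iii) By (3.5), $\{p_k\}$ is bounded. Suppose that a subsequence, for which we keep the same notation, △-converges to $p\in C$. Since $\rho(p_k)\to0$, Lemma 1.1(iii), Lemma 2.1 and B6b give $p\in Z$.

Let $y_k$ and $v_k$ be the points of the sweep at $p_k$. Their distances to $p_k$ tend to zero, so $\{y_k\}$ also △-converges to $p$. For $w\in C$, inequality (3.3) gives

$$2\lambda f(y_k,w)\ge d^2(v_k,w)-d^2(p_k,w)\longrightarrow0.$$

By B3, $f(p,w)\ge0$. Hence $p\in S^*$.

Under B5 we have $S^*=D$, so $d(z_0,p)\ge r$. Lemma 1.1(ii) and (3.5) give

$$\limsup d^2(p_k,p)+d^2(p,z_0)\le r^2.$$

Therefore the subsequence converges strongly to $p$, and $d(z_0,p)=r$. The latter means that $p=z^*$. By Lemma 1.1(i), every subsequence has a further subsequence of this kind. So the whole sequence converges strongly to $z^*=P_{S^*}z_0$. □

The next theorem is our main result. Let $p(m)$ denote the latest output obtained with at most $m$ sweeps in total.

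**Theorem 3.7.** *Assume (H) and (P). Run Algorithm 3.1 with rule (b) and $\varepsilon_k=2^{-2^k}$. Let $L$ and $s$ be the constants in (P) for the radius $R_*$, let $n=\dim C_{R_*}\le s$, and put*

$$\Gamma=\Big(2+\log_2\frac{R_*}{R_0}\Big)\Big(1+(n+1)\,s\ln\frac{16L}\kappa\Big).$$

*Then, for every $m\ge\Gamma$,*

$$\rho(p(m))\le2^{-m/(2\Gamma)},\qquad d(z_0,p(m))\le r+2^{-m/(2\Gamma)}. \tag{3.7}$$

*Proof.* Put $a=1+(n+1)s\ln(16L/\kappa)$. By Theorem 3.6(i) and (ii), a search with tolerance $\varepsilon_l$ uses at most

$$1+(n+1)s\Big(\ln\frac{8L}\kappa+2^l\ln2\Big)\le2^la$$

sweeps. To produce $p_0,\dots,p_k$, the algorithm makes one successful search for each $l\le k$. It makes at most $\log_2(R_*/R_0)$ other searches, each using at most $2^ka$ sweeps. The total is at most $2^k\Gamma$.

Given $m\ge\Gamma$, choose $k$ with $2^k\Gamma\le m<2^{k+1}\Gamma$. Then $p(m)=p_l$ for some $l\ge k$, and

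$$\varepsilon_l\le2^{-2^k}\le2^{-m/(2\Gamma)}.$$

Now (3.7) follows from (3.5). □

The theorem uses none of B3, B5 and B6b, and the algorithm does not need to know $r$. An error bound turns (3.7) into a rate for the distance to the limit.

**Corollary 3.8.** *In the setting of Theorem 3.7, assume B5. Suppose that there are $H>0$ and $q\in(0,1]$ such that*

$$d(x,S^*)\le H\rho(x)^q\qquad\text{whenever }x\in C_{R_*}\text{ and }\rho(x)\le1.$$

*Then, for $m\ge\Gamma$,*

$$d\big(p(m),P_{S^*}z_0\big)\le\Big(2(1+H)+\sqrt{2r(1+H)}\Big)\,2^{-qm/(4\Gamma)}.$$

*Proof.* Recall that $S^*=D$. Write $p=p(m)$, $p'=P_Dp$, $\varepsilon=2^{-m/(2\Gamma)}$ and $t=(1+H)\varepsilon^q$. By (3.7), $d(p,p')\le t$ and $d(z_0,p')\le r+t$. By (1.3),

$$d^2(p',z^*)\le(r+t)^2-r^2.$$

Hence $d(p,z^*)\le2t+\sqrt{2rt}$. Since $\varepsilon^q\le\varepsilon^{q/2}$, the assertion follows. □

Neither $H$ nor $q$ enters the algorithm.

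## 4. APPLICATION

Throughout this section, Algorithm 3.1 is run as in Theorem 3.7 with $f=0$. The constants $c_1,c_2$ may then be taken small enough that $\kappa=1/4$.

Let $g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its subdifferential $\partial g$ is monotone and satisfies the range condition, and its zeros are the minimizers of $g$ [12]. Its resolvent is the proximal map of Lemma 2.2 [16].

**Corollary 4.1.** *Let $C=X$ have property (P). Let $g_1,\dots,g_N$ be proper, convex and lower semicontinuous, with a common minimizer. Take $A_i=\partial g_i$ and $K_1\equiv X$. Then $p(m)$ converges to the common minimizer nearest to $z_0$, and for $m\ge\Gamma$,*

$$g_i\big(J_\gamma^{\partial g_i}p(m)\big)-\min g_i\le\frac{2r+1}{\gamma}\,2^{-m/(2\Gamma)},\qquad1\le i\le N.$$

*Proof.* Convergence follows from Theorem 3.6(iii). Put $p=p(m)$ and $t=J_\gamma^{\partial g_i}p$. By Lemma 2.2 and $d(t,z^*)\le d(p,z^*)$,

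$$2\gamma\big(g_i(t)-\min g_i\big)\le d^2(p,z^*)-d^2(t,z^*)\le2\rho(p)\,d(p,z^*).$$

By (3.7), $d(p,z^*)\le2r+1$, and the estimate follows. □

Here $\gamma$ is fixed, and the functions need not be Lipschitz or satisfy a growth condition. For a different use of cutting planes in cube complexes, carried out within individual cubes, see [8].

**Corollary 4.2.** *Let $C$ have property (P), and let $T:C\to C$ be quasi-nonexpansive. Take $K_1(x)=\{Tx\}$ and $A_1\equiv\{0\}$. Then, for $m\ge\Gamma$,*

$$d\big(p(m),Tp(m)\big)\le2^{-m/(2\Gamma)}.$$

*If $T$ is a contraction with constant $\theta<1$, its fixed point is approximated within $\varepsilon\in(0,1/2]$ after $O\big(\Gamma\log\frac1{\varepsilon(1-\theta)}\big)$ evaluations of $T$.*

*Proof.* Here $\rho(x)=d(x,Tx)$, so (3.7) applies. For a contraction, $d(x,z^*)\le\rho(x)/(1-\theta)$. □

This is a counterpart, in Hadamard spaces, of the bounds in [4, 10, 24].

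## 5. EXAMPLES

The first example compares Algorithm 3.1 with the method of [26].

**Example 5.1.** Let $X=C=\mathbb R$, $f(x,y)=y^4-x^4$, $K_1\equiv\mathbb R$ and $A_1\equiv\{0\}$. All the hypotheses hold, and $S^*=\{0\}$.

With constant step $\lambda$ and $z_0>0$, the method of [26] reduces to $z_k=z_{k+1}+4\lambda z_{k+1}^3$. Thus $z_k\downarrow0$ and $z_{k+1}^{-2}-z_k^{-2}\to8\lambda$. It follows that $z_k\sim(8\lambda k)^{-1/2}$, and the residual is of order $k^{-3/2}$.

On the other hand, $|x|=\rho(x)+(\rho(x)/4\lambda)^{1/3}$ for every $x$. Corollary 3.8 therefore applies with $q=1/3$, and $p(m)\to0$ geometrically.

The second example gives lower bounds. Take $f=0$, $A_1\equiv\{0\}$ and $K_1(x)=\{Tx\}$, so that $\rho(x)=d(x,Tx)$. Consider any deterministic method that knows all the data except $T$, evaluates $T$ at adaptively chosen points, and then returns a point.

**Example 5.2.** *In each of the following situations, $T$ can be chosen so that (H), B3, B5 and B6b hold and the returned point $x$ has the stated residual.*

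(i) *If $C$ contains a segment of length $\ell>0$ and the method uses fewer than $m$ evaluations, then $\rho(x)\ge4^{-m}\ell$.*

(ii) *For all $n,h\ge1$, there is a compact $n$-dimensional CAT(0) complex $X=C$ such that*

$$\ln\mathcal N(R,\delta)\le h\ln(n+1)+n\ln(3/\delta)\qquad(R>0,\ 0<\delta\le1), \tag{5.1}$$

*on which $\rho(x)\ge1/(n+1)$ if the method uses fewer than $nh$ evaluations.*

*Proof.* Treat the returned point as one more query, and answer repeated queries as before. In each case we choose the answers successively, and then find a point $z$ that was never queried and satisfies $d(Tx,z)\le d(x,z)$ at every query $x$. Each answer will lie at a positive distance from its query.

Set $Tx=z$ at all other points. Then $T$ is quasi-nonexpansive and $F(T)=\{z\}$. If $d(x_k,Tx_k)\to0$, then $x_k$ is eventually outside the finite set of queries, so $x_k\to z$. Hence B6b holds. The conditions on $f$ and $A_1$ are trivial.

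(i) Let $I_0$ be the given segment. At the $k$-th new query $x$, put $x'=P_{I_{k-1}}x$. Let $I_k$ be an end quarter of $I_{k-1}$ farthest from $x'$, and answer $Tx=P_{I_k}x'$. By (1.3),

$$d(x,Tx)\ge d(x',Tx)\ge4^{-k}\ell.$$

Take $z$ in the last segment. At every query,

$$d(Tx,z)\le d(x',z)\le d(x,z),\qquad d(x',z)>0,$$

as required.

(ii) A *cell* is a copy of the simplex $\{\xi\in\mathbb R^{n+1}:\xi_i\ge0,\ \sum\xi_i=1\}$. Start with one cell, of level $1$. At each vertex of each cell of level $l<h$, attach a cell of level $l+1$ by its barycenter. Gluing at points preserves the CAT(0) condition [3]. There are at most $(n+1)^h$ cells, and each has a $\delta$-net with at most $(3/\delta)^n$ points. This proves (5.1).

Maintain a current cell $Q$ and a set $I$ of its vertices. Begin with the first cell and all its vertices. At a new query $x$, put $x'=P_Qx$. Remove from $I$ a vertex whose coordinate in $x'$ is largest among the vertices of $I$. Then answer with the projection $Tx$ of $x'$ onto the convex hull of the remaining vertices.

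When only one vertex remains and the level is below $h$, pass to the cell attached at that vertex and restore the full vertex set. Each level lasts for $n$ new queries. Adding queries if necessary, we end after $nh$ queries with a vertex $z$ of a cell of level $h$.

Fix a query $x$, with its cell $Q$ and its updated set $I$. The largest coordinate of $x'$ is at least $1/(n+1)$. It is attained at a vertex outside $I$, and the corresponding coordinate of $Tx$ is zero. Therefore

$$d(x,Tx)\ge d(x',Tx)\ge\frac1{n+1}.$$

The point $e=P_Qz$ belongs to $I$, and $x'\ne e$. In particular, $x\ne z$. Since cells meet only at cut points, the geodesic from $x$ to $z$ passes through $x'$ and $e$. Hence, by (1.3),

$$d(Tx,z)=d(Tx,e)+d(e,z)\le d(x',e)+d(e,z)\le d(x,z).$$

This completes the proof. □

Part (i) shows that the order $\log(1/\varepsilon)$ in Theorem 3.7 is optimal whenever $C$ has more than one point.

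In part (ii), fix $\varepsilon<1/(n+1)$, let $z_0$ be the barycenter of the first cell, and take $R_0=h$. One search then suffices. By Theorem 3.6 and (5.1), it uses at most

$$(n+1)h\ln(n+1)+O_{n,\varepsilon}(1)$$

sweeps, while every deterministic method needs at least $nh$ in the worst case. As $h\to\infty$, the ratio of these two numbers tends to a limit of at most $2\ln(n+1)$.

Finally, take $n=1$ and rescale the metric by $1/h$. This gives trees of radius at most $1$ on which $h$ evaluations are needed to reach a residual below $1/(2h)$. Thus no logarithmic bound can depend on the dimension and the radius alone.
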